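\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{prob}{Approximation problem (AP$_q$)}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bpm}{\begin{pmatrix}}
\newcommand{\epm}{\end{pmatrix}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\TF}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title{Optimal $\boldsymbol{RH_\infty}$-Approximation of Descriptor Systems without Imaginary Eigenvalues: A Short Proof}
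\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real continuous-time descriptor system whose matrix pair is regular and has no eigenvalue on the imaginary axis. K\"ohler showed that a stable system closest to it in the $L_\infty$-norm can be written down from the two Gramians of its antistable part. If the resulting matrix pair is singular, one singular value decomposition and a truncation are needed in addition. We give a short, self-contained proof of this theorem in its full generality. Completing a square in the Lyapunov equations gives an energy identity. On the imaginary axis this identity is the error bound. For zero input it shows that the kernel of the approximating pencil is constant on the closed right half-plane, which yields both stability and the truncation. No minimal or balanced realization, all-pass dilation, inertia theorem or passage to a limit is used.
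\end{abstract}

\section{Introduction}

A descriptor system
\begin{equation}\label{eq:sys}
 E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
\end{equation}
with real matrices and a regular pair $(E,A)$ has the transfer function $s\mapsto C(sE-A)^{-1}B+D$. Model reduction can turn a stable system of this kind into an unstable one, and a natural repair is to pass to the nearest stable system. K\"ohler \cite{Koe12} carried this out in the $L_2$- and the $L_\infty$-norm for all systems \eqref{eq:sys} without imaginary eigenvalues. The $L_2$ case is a matter of orthogonality. His main theorem \cite[Theorem 3.16]{Koe12} concerns the $L_\infty$ case. It gives an explicit optimal system, it allows singular $E$ and nonminimal realizations, and it asserts stability of the matrix pair, not only of the transfer function. Our aim is a simpler proof of that theorem.

The optimal error is the norm of a Hankel operator, a fact that goes back to Nehari \cite{Neh57}. Glover \cite{Glo84} constructed optimal approximations in state space. He splits off the critical Hankel singular value in balanced coordinates, embeds the error in an all-pass system, and locates the poles by an inertia theorem. A streamlined version, still based on all-pass systems, is given in \cite{Glo89}; see also the lecture notes \cite{Meg04}. Other routes use Wiener--Hopf factorization \cite{BR87} or commutant lifting \cite{FHK11}, and \cite{BW16} extends the balanced construction to descriptor systems. The formulas studied here are due, for $E=I$, to Safonov, Chiang and Limebeer \cite{SCL90}, who removed balancing and minimality from Glover's construction.

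The only proof of the complete theorem known to us is the one in \cite{Koe12}. It imports the approximation theorems of both \cite{Glo84} and \cite{SCL90}. It then needs a Kalman decomposition to identify the optimal error, an artificial extra state, and a rank test to exclude hidden unstable eigenvalues. The singular case takes further steps: balanced coordinates, Schur complements, a limit of suboptimal solutions, and a comparison of two different truncations.

We replace all of this, including the two imported theorems, by one identity (Lemma~\ref{lem:energy}) and the classical test-function argument for the lower bound (Lemma~\ref{lem:lower}). The identity is stated for \emph{arbitrary solutions} of the state equations. Thus the approximating pencil need not be invertible, and the suboptimal, the optimal regular and the optimal singular case have the same proof. Apart from linear algebra we use only the integral solution of a Lyapunov equation and the theorems of Cauchy and Plancherel. The theorem and the formulas are not new; Remark~\ref{rem:credit} says which ingredients of the proof come from earlier work.

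Section~\ref{sec:pre} fixes the notation and recalls standard facts on Gramians and orthogonality. Section~\ref{sec:appr} contains the proof and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:app} records the resulting procedure and works through a singular example.

\section{Preliminaries}\label{sec:pre}

We largely keep the notation of \cite{Koe12}. The sets $\CC_{>0}$, $\CC_{\geq0}$, $\CC_{<0}$, $\CC_{\leq0}$ are the half-planes given by the sign of the real part. We write $|x|$ for the Euclidean norm, $A^*$ for the conjugate transpose and $\sigma(A)$ for the spectrum. Inequalities between symmetric matrices refer to semidefiniteness. For $E,A\in\RR^{n\times n}$ let $\rho(E,A)$ be the set of all $s\in\CC$ for which $sE-A$ is invertible. The pair $(E,A)$ is \emph{regular} if $\rho(E,A)\neq\emptyset$, and \emph{singular} otherwise. Empty matrices are allowed, and the $0\times0$ matrix counts as invertible.

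\begin{defn}
Let $\Sys_{n,p,m}$ consist of all $S=(E,A,B,C,D)$ with a regular pair $(E,A)$ of real $n\times n$ matrices and $B\in\RR^{n\times m}$, $C\in\RR^{p\times n}$, $D\in\RR^{p\times m}$. Such a \emph{system} belongs to
\begin{itemize}
 \item $\Sys^0_{n,p,m}$ if $\ii\RR\subseteq\rho(E,A)$;
 \item $\Sys^+_{n,p,m}$, and is \emph{stable}, if $\CC_{\geq0}\subseteq\rho(E,A)$;
 \item $\Sys^-_{n,p,m}$, and is \emph{antistable}, if $\CC_{\leq0}\subseteq\rho(E,A)$ and $E$ is invertible.
\end{itemize}
We put $\Sys^+:=\bigcup_k\Sys^+_{k,p,m}$. The \emph{transfer function} of $S$ is $\TF(S)(s):=C(sE-A)^{-1}B+D$, and its \emph{dual} is $S^\top:=(E^\top,A^\top,C^\top,B^\top,D^\top)$. For invertible real $T_1,T_2$ we write $S\sim(T_1ET_2,T_1AT_2,T_1B,CT_2,D)$. Finally,
\[
 S_1\oplus S_2:=\left(\bpm E_1&0\\0&E_2\epm,\bpm A_1&0\\0&A_2\epm,\bpm B_1\\B_2\epm,\bpm C_1&C_2\epm,D_1+D_2\right).
\]
\end{defn}

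The relation $\sim$ preserves transfer functions, while $\oplus$ adds them and preserves stability.

\begin{defn}
For a real rational matrix function $F$ without poles on $\ii\RR$ we set
\[
 \|F\|_\infty:=\sup_{\omega\in\RR}\,\max_{|u|=1}|F(\ii\omega)u|,\qquad
 \|F\|_2^2:=\frac1{2\pi}\int_\RR\trace\bigl(F(\ii\omega)^*F(\ii\omega)\bigr)\,d\omega .
\]
The space $RH_q$, $q\in\{2,\infty\}$, consists of those $F$ with $\|F\|_q<\infty$ and no pole in $\CC_{\geq0}$.
\end{defn}

Thus $\|F\|_\infty$ is finite exactly if $F$ is proper, and $\|F\|_2$ is finite exactly if $F$ is strictly proper. The next two lemmas are textbook facts (cf.\ \cite{Fra87,ZDG96}).

\begin{lem}\label{lem:orth}
Let $g,h$ be strictly proper real rational matrix functions of the same size. If $g$ has no pole in $\CC_{\leq0}$ and $h$ has none in $\CC_{\geq0}$, then $\|g+h\|_2^2=\|g\|_2^2+\|h\|_2^2$.
\end{lem}
\begin{proof}
The function $\trace(g(-s)^\top h(s))$ has no pole in $\CC_{\geq0}$ and is $O(|s|^{-2})$ at infinity. By Cauchy's theorem its integral over $\ii\RR$ vanishes.
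\end{proof}

\begin{lem}\label{lem:gram}
For $S=(E,A,B,C,D)\in\Sys^-_{n,p,m}$ the Lyapunov equations
\begin{equation}\label{eq:lyap}
 AXE^\top+EXA^\top+BB^\top=0,\qquad A^\top YE+E^\top YA+C^\top C=0
\end{equation}
have unique solutions $X,Y$, the \emph{Gramians} of $S$. They are real, symmetric and negative semidefinite. For $v\in\RR^n$ we have, with norms taken of functions of $s$,
\begin{equation}\label{eq:norms}
 \|B^\top(sE^\top+A^\top)^{-1}v\|_2^2=-v^\top Xv,\qquad \|C(sE-A)^{-1}v\|_2^2=-v^\top Yv .
\end{equation}
\end{lem}
\begin{proof}
With $A_0:=E^{-1}A$ and $B_0:=E^{-1}B$ the first equation reads $A_0X+XA_0^\top+B_0B_0^\top=0$. Since $\sigma(A_0)\subseteq\CC_{>0}$, its unique solution is $X=-\int_0^\infty e^{-\tau A_0}B_0B_0^\top e^{-\tau A_0^\top}d\tau$. The first function in \eqref{eq:norms} is the Laplace transform of $B_0^\top e^{-\tau A_0^\top}v$, so Plancherel's theorem gives its norm. For $Y$ apply this to $S^\top$ and replace $s$ by $-s$.
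\end{proof}

Write $-X=LL^\top$ with a real square matrix $L$. Then $E^\top YEX$ has the same spectrum as $Z:=-L^\top E^\top YEL\geq0$. Hence we may define
\begin{equation}\label{eq:sigma}
 \sigma_1:=\sqrt{\max\sigma(E^\top YEX)}\qquad(\sigma_1:=0\text{ if }n=0),
\end{equation}
and we have
\begin{equation}\label{eq:pos}
 XE^\top YEX-\gamma^2X=L(\gamma^2I-Z)L^\top\geq0\qquad\text{for all }\gamma\geq\sigma_1 .
\end{equation}
Passing to $S^\top$ interchanges $X$ and $Y$. It preserves $\sigma_1$, because $\sigma(EXE^\top Y)=\sigma(E^\top YEX)$.

\section{Optimal stable approximations}\label{sec:appr}

\subsection{Problem statement}

\begin{prob}
Given $q\in\{2,\infty\}$ and $S\in\Sys^0_{n,p,m}$, minimize $\|\TF(S)-\TF(S')\|_q$ over all $S'\in\Sys^+$.
\end{prob}

For both values of $q$ the solution starts from the usual additive splitting.

\begin{lem}\label{lem:split}
Every $S=(E,A,B,C,D)\in\Sys^0_{n,p,m}$ satisfies $S\sim S_+\oplus S_-$ for some stable $S_+$ and some antistable $S_-=(E_-,A_-,B_-,C_-,0)$.
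\end{lem}
\begin{proof}
The matrix $A$ is invertible since $0\in\rho(E,A)$. Put $W:=A^{-1}E$, so that $sE-A=A(sW-I)$. Then $W$ has no nonzero imaginary eigenvalue. By the real Jordan form there is a real $T$ with $T^{-1}WT=\diag(W_+,W_-)$, where $\sigma(W_+)\subseteq\CC_{<0}\cup\{0\}$ and $\sigma(W_-)\subseteq\CC_{>0}$. The choice $T_1=T^{-1}A^{-1}$, $T_2=T$ gives $S\sim(W_+,I,B_+,C_+,D)\oplus(W_-,I,B_-,C_-,0)$, as required.
\end{proof}

\subsection{Optimal \texorpdfstring{$\boldsymbol{RH_2}$}{RH2}-approximations}

We include this case for completeness. The argument is the one given in \cite{Koe12}.

\begin{thm}[{\cite[Theorem 3.2]{Koe12}}]\label{thm:two}
Let $S\in\Sys^0_{n,p,m}$ be split as in Lemma~\ref{lem:split}. The solutions of \textup{(AP$_2$)} are exactly the stable systems with transfer function $\TF(S_+)$, and the minimum is $\|\TF(S_-)\|_2$.
\end{thm}
\begin{proof}
The function $\TF(S_-)$ is strictly proper. If $S'\in\Sys^+$ has finite error, then so is $\TF(S_+)-\TF(S')$, and Lemma~\ref{lem:orth} gives
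$\|\TF(S)-\TF(S')\|_2^2=\|\TF(S_-)\|_2^2+\|\TF(S_+)-\TF(S')\|_2^2$.
\end{proof}

\subsection{A lower bound for \texorpdfstring{$\boldsymbol{RH_\infty}$}{RH-infinity}-approximations}

From here up to and including Theorem~\ref{thm:anti}, we fix $S=(E,A,B,C,D)\in\Sys^-_{n,p,m}$ with Gramians $X,Y$ and abbreviate
\[
 P:=XE^\top,\qquad Q:=E^\top Y,\qquad M=M(s):=sE-A,\qquad N=N(s):=sE^\top+A^\top .
\]
The matrix $M(s)$ is invertible for $s\in\CC_{\leq0}$, and $N(s)=-M(-s)^\top$ is invertible for $s\in\CC_{\geq0}$.

The following lemma is the easy half of Nehari's theorem. Its proof is the classical test against a maximizing vector of the Hankel operator (cf.\ \cite{Fra87}), which does not require minimality.

\begin{lem}\label{lem:lower}
Every real rational $p\times m$ matrix function $F$ without poles in $\CC_{\geq0}$ satisfies $\|\TF(S)-F\|_\infty\geq\sigma_1$.
\end{lem}
\begin{proof}
We may assume that $\sigma_1>0$ and that the norm is finite, so that $F$ is proper. Choose a real $v\neq0$ with $E^\top YEXv=\sigma_1^2v$, and put $f:=B^\top N^{-1}v$ and $g:=CM^{-1}EXv$. Since $X\leq0$ and $Xv\neq0$, \eqref{eq:norms} gives
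\[
 \|f\|_2^2=-v^\top Xv>0,\qquad \|g\|_2^2=-v^\top XE^\top YEXv=\sigma_1^2\|f\|_2^2 .
\]
The first equation in \eqref{eq:lyap} says that $BB^\top=MP-EXN$. Therefore
\[
 (\TF(S)-F)f=-g+h,\qquad\text{where } h:=CPN^{-1}v+(D-F)f .
\]
Lemma~\ref{lem:orth} applies to $-g$ and $h$, and so
$\sigma_1\|f\|_2=\|g\|_2\leq\|(\TF(S)-F)f\|_2\leq\|\TF(S)-F\|_\infty\|f\|_2$.
\end{proof}

\subsection{Optimal \texorpdfstring{$\boldsymbol{RH_\infty}$}{RH-infinity}-approximations from an energy identity}

Fix $\gamma\geq\sigma_1$. The matrices of \cite{SCL90,Koe12} are
\begin{equation}\label{eq:hat}
\begin{aligned}
 R&:=YEXE^\top-\gamma^2I, &\qquad \wh E&:=E^\top R, &\qquad \wh B&:=E^\top YB,\\
 && \wh A&:=-A^\top R-C^\top\wh C, & \wh C&:=CXE^\top .
\end{aligned}
\end{equation}
Thus $\wh B=QB$ and $\wh C=CP$. The second equation in \eqref{eq:lyap} says that $NYE+C^\top C=QM$. Hence the approximating pencil can be written in two ways:
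\begin{equation}\label{eq:K}
 K(s):=s\wh E-\wh A=NR+C^\top\wh C=QMP-\gamma^2N .
\end{equation}

In the next lemma $x$ is a state of the approximation and $w+Px$ is a state of $S$ for the same input $u$. The difference of the two outputs is then $Cw$.

\begin{lem}[Energy identity]\label{lem:energy}
Let $s\in\CC$ and $t:=\Re s$. If $u\in\CC^m$ and $x,w\in\CC^n$ satisfy
\[
 K(s)x=\wh Bu\qquad\text{and}\qquad M(s)(w+Px)=Bu,
\]
then
\begin{equation}\label{eq:energy}
 |Cw|^2+\gamma^2|u-B^\top x|^2+2t\,\Phi(w,x)=\gamma^2|u|^2,
\end{equation}
where $\Phi(w,x):=w^*QEw+2\gamma^2\Re(x^*Ew)+\gamma^2x^*EPx$.
\end{lem}
\begin{proof}
The Lyapunov equations \eqref{eq:lyap} can be written as
\[
 QM+(QM)^*=C^\top C+2t\,QE,\qquad MP+(MP)^*=BB^\top+2t\,EP .
\]
By the hypotheses, \eqref{eq:K} and $N+M^*=2tE^\top$ we have
\[
 QMw=K(s)x-QMPx=-\gamma^2Nx=\gamma^2(M^*-2tE^\top)x,\qquad Mw=Bu-MPx .
\]
Multiply the first of these two equations by $2w^*$ and the second by $2x^*$, and take real parts:
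\begin{align*}
 |Cw|^2+2t\,w^*QEw&=2\gamma^2\Re(x^*Mw)-4t\gamma^2\Re(x^*Ew),\\
 2\Re(x^*Mw)&=2\Re(x^*Bu)-|B^\top x|^2-2t\,x^*EPx .
\end{align*}
Now insert the second line into the first and use $2\Re(x^*Bu)-|B^\top x|^2=|u|^2-|u-B^\top x|^2$.
\end{proof}

The case $u=0$ shows that the kernels of $K(s)$ and $K(s)^\top$ do not depend on $s\in\CC_{\geq0}$.

\begin{lem}\label{lem:kernel}
Let $s\in\CC_{\geq0}$ and $x\in\CC^n$.
\begin{enumerate}[(a)]
 \item If $K(s)x=0$, then $\wh Ex=\wh Ax=0$ and $\wh Cx=0$.
 \item If $x^\top K(s)=0$, then $x^\top\wh E=x^\top\wh A=0$ and $x^\top\wh B=0$.
\end{enumerate}
In particular, $(\wh E,\wh A)$ is regular if and only if $\wh A$ is invertible.
\end{lem}
\begin{proof}
(a) Apply Lemma~\ref{lem:energy} with $u=0$ and $w=-Px$. By \eqref{eq:pos},
\[
 \Phi(-Px,x)=(E^\top x)^*(XE^\top YEX-\gamma^2X)(E^\top x)\geq0 .
\]
So the three terms on the left of \eqref{eq:energy} are nonnegative with sum zero, whence $\wh Cx=-Cw=0$. Now \eqref{eq:K} gives $N(s)Rx=0$. Thus $Rx=0$, and $\wh Ex=\wh Ax=0$ follows from \eqref{eq:hat}.

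(b) Passing to $S^\top$ replaces $P,Q,M,N$ by $Q^\top,P^\top,M^\top,N^\top$. Hence it replaces $\wh C$ by $\wh B^\top$ and, by \eqref{eq:K}, the pencil $K$ by $K^\top$. So (b) is (a) for $S^\top$.

Finally, (a) with $s=0$ shows that every null vector of $\wh A=-K(0)$ is a null vector of the whole pencil. This gives the last assertion.
\end{proof}

The case $t=0$ of the identity now gives the error bound, whether or not $(\wh E,\wh A)$ is regular.

\begin{thm}\label{thm:anti}
Let $S\in\Sys^-_{n,p,m}$ and $\gamma\geq\sigma_1$, and let $r\in\{0,\ldots,n\}$ be the rank of $\wh A$. There are orthogonal $U,V\in\RR^{n\times n}$ such that
\begin{equation}\label{eq:UV}
 U\wh AV=\bpm \wh A_{11}&\wh A_{12}\\0&0\epm\quad\text{with invertible }\wh A_{11}\in\RR^{r\times r}.
\end{equation}
For all invertible $U,V\in\RR^{n\times n}$ with \eqref{eq:UV} we have, in the same partition,
\begin{equation}\label{eq:blocks}
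 U\wh EV=\bpm \wh E_{11}&\wh E_{12}\\0&0\epm,\qquad U\wh B=\bpm \wh B_1\\0\epm,\qquad \wh CV=\bpm \wh C_1&\wh C_2\epm .
\end{equation}
The system $\wt S:=(\wh E_{11},\wh A_{11},\wh B_1,\wh C_1,D)$ is stable and satisfies $\|\TF(S)-\TF(\wt S)\|_\infty\leq\gamma$.
\end{thm}
\begin{proof}
A singular value decomposition of $\wh A$ provides orthogonal $U,V$. Now let $U,V$ be any invertible matrices with \eqref{eq:UV}. The last $n-r$ rows of $U$ annihilate $\wh A=-K(0)$. By Lemma~\ref{lem:kernel}(b) they also annihilate $\wh E$ and $\wh B$, which is \eqref{eq:blocks}. Put $K_{11}(s):=s\wh E_{11}-\wh A_{11}$. For $\xi\in\CC^r$ and all $s\in\CC$,
\begin{equation}\label{eq:lift}
 x:=V\bpm \xi\\0\epm\quad\text{satisfies}\quad UK(s)x=\bpm K_{11}(s)\xi\\0\epm\quad\text{and}\quad\wh Cx=\wh C_1\xi .
\end{equation}

\emph{Stability.} Let $s\in\CC_{\geq0}$ and $K_{11}(s)\xi=0$. Then $K(s)x=0$, so $K(0)x=0$ by Lemma~\ref{lem:kernel}(a). By \eqref{eq:lift} this means $\wh A_{11}\xi=0$, and hence $\xi=0$.

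\emph{Error.} Let $s\in\ii\RR$ and $u\in\CC^m$. Take $\xi:=K_{11}(s)^{-1}\wh B_1u$ and $w:=M(s)^{-1}Bu-Px$. Then $K(s)x=\wh Bu$ by \eqref{eq:blocks} and \eqref{eq:lift}. So Lemma~\ref{lem:energy} applies with $t=0$ and yields
\[
 |\TF(S)(s)u-\TF(\wt S)(s)u|=|CM(s)^{-1}Bu-\wh Cx|=|Cw|\leq\gamma|u| .\qedhere
\]
\end{proof}

If $(\wh E,\wh A)$ is regular, then $r=n$ by Lemma~\ref{lem:kernel}, and $U=V=I$ gives $\wt S=(\wh E,\wh A,\wh B,\wh C,D)$. This applies whenever $\gamma>\sigma_1$, since $R$ and hence $\wh E$ are then invertible. So the suboptimal solutions of \cite[Theorem 3.7]{Koe12} are included.

\begin{rem}\label{rem:credit}
For $E=I$ and $z:=w+Px$ one has $\Phi=z^*Yz-2\Re(z^*Rx)+x^*XRx$. This form corresponds to the block solution of the Lyapunov equation of the error system in Glover's all-pass construction \cite{Glo84}, and \eqref{eq:energy} is the part of that construction which is needed here. Testing such an identity on a null vector is Lyapunov's stability argument. The step from $\wh Cx=0$ to $Rx=0$ in Lemma~\ref{lem:kernel} is taken from the proof of \cite[Theorem 3.7]{Koe12}. There $\wh Cx=0$ is a hypothesis of a rank test, and the poles are located by means of \cite{SCL90}; here it follows from \eqref{eq:energy}. The idea of removing the singular part of the pencil by a singular value decomposition goes back to \cite{SCL90}.
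\end{rem}

Taking $\gamma=\sigma_1$, we arrive at K\"ohler's theorem.

\begin{thm}[{\cite[Theorem 3.16]{Koe12}}]\label{thm:main}
Let $S\in\Sys^0_{n,p,m}$. Then $S\sim S_+\oplus S_-$ with $S_+\in\Sys^+_{n_+,p,m}$ and $S_-=(E_-,A_-,B_-,C_-,0)\in\Sys^-_{n_-,p,m}$. For any such splitting, let $X,Y$ be the Gramians of $S_-$ and $\sigma_1=\sqrt{\max\sigma(E_-^\top YE_-X)}$ as in \eqref{eq:sigma}. Then
\[
 \inf_{S'\in\Sys^+}\|\TF(S)-\TF(S')\|_\infty=\sigma_1 .
\]
Let $\wh E,\wh A,\wh B,\wh C$ be the matrices \eqref{eq:hat} formed from $S_-$ with $\gamma=\sigma_1$.
\begin{enumerate}[(a)]
 \item If $(\wh E,\wh A)$ is regular, then $S_+\oplus(\wh E,\wh A,\wh B,\wh C,0)$ is a solution of \textup{(AP$_\infty$)}.
 \item If $(\wh E,\wh A)$ is singular, then \eqref{eq:UV} holds for some orthogonal $U,V\in\RR^{n_-\times n_-}$. For all invertible real $U,V$ with \eqref{eq:UV}, the block structure \eqref{eq:blocks} holds and $S_+\oplus(\wh E_{11},\wh A_{11},\wh B_1,\wh C_1,0)$ is a solution of \textup{(AP$_\infty$)}.
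\end{enumerate}
\end{thm}
\begin{proof}
A splitting exists by Lemma~\ref{lem:split}. For $S'\in\Sys^+$, Lemma~\ref{lem:lower} applied to $S_-$ and $F:=\TF(S')-\TF(S_+)$ shows that $\|\TF(S)-\TF(S')\|_\infty\geq\sigma_1$. Now apply Theorem~\ref{thm:anti} to $S_-$ with $\gamma=\sigma_1$, taking $U=V=I$ in case (a). It gives the assertions on $U,V$ and a stable system $\wt S$. The system named in (a) or (b) is $S_+\oplus\wt S$. It is stable, and
\[
 \|\TF(S)-\TF(S_+\oplus\wt S)\|_\infty=\|\TF(S_-)-\TF(\wt S)\|_\infty\leq\sigma_1 .\qedhere
\]
\end{proof}

\section{Application}\label{sec:app}

\subsection*{Algorithm}

Since Theorem~\ref{thm:anti} covers every rank $r$, the algorithm of \cite[Section 4]{Koe12} can be stated without a case distinction. We assume exact arithmetic and refer to \cite{Koe12} for numerical matters. The input is $S\in\Sys^0_{n,p,m}$.
\begin{enumerate}
 \item Split $S\sim S_+\oplus S_-$ as in Lemma~\ref{lem:split}, and return $S_+$ for (AP$_2$).
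 \item Solve \eqref{eq:lyap} for $S_-$, compute $\sigma_1$ from \eqref{eq:sigma}, and form \eqref{eq:hat} with $\gamma=\sigma_1$.
 \item Compute a compact singular value decomposition $\wh A=U_1\Sigma V_1^\top$ with invertible $\Sigma$, and return $S_+\oplus(U_1^\top\wh EV_1,\Sigma,U_1^\top\wh B,\wh CV_1,0)$ for (AP$_\infty$).
\end{enumerate}

\subsection*{Example}

The singular case occurs even for minimal systems with one input and one output. Let
\[
 E=I,\qquad A=\bpm 2&1\\-1&0\epm,\qquad B=C^\top=\bpm 2\\0\epm,\qquad D=0 .
\]
This system is antistable, and $\TF(S)(s)=4s/(s-1)^2$. From $A+A^\top=BB^\top=C^\top C$ we get $X=Y=-I$ and $\sigma_1=1$. For $\gamma=1$,
\[
 R=\wh E=0,\qquad \wh A=\bpm 4&0\\0&0\epm,\qquad \wh B=\wh C^\top=\bpm -2\\0\epm .
\]
The pair $(\wh E,\wh A)$ is singular, and the second unit vector spans the constant kernel of Lemma~\ref{lem:kernel}. With $U=V=I$ the truncation is $\wt S=(0,4,-2,-2,0)$, whose transfer function is the constant $-1$. The error $\TF(S)(s)+1=(s+1)^2/(s-1)^2$ has modulus $1=\sigma_1$ on the whole imaginary axis.

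\end{document}
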